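# The Price of a Time-Constant Score: Sharp Calibration Bounds for the Support Vector Hazards Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The support vector hazards machine (SVHM) of Wang, Chen and Zeng (2016) is justified by a calibration inequality: small excess hinge risk forces small excess misclassification risk. That inequality measures the excess over all decision functions, whereas the machine fits only a time-varying offset plus a time-constant score. We study the cost of this restriction when the censoring time $C$ is independent of the event time $T$ and the covariates. Over the fitted class, calibration holds only up to an additive term $(1-\kappa)P(T\le C)$. We determine the best $\kappa$ exactly under proportional censoring of at most half the subjects, including no censoring, and for studies with sufficiently short follow-up. For other censoring laws we bound it on both sides. Without censoring, $\kappa\approx0.322$. In that case a covariate can have an average incident/dynamic AUC of $1-\kappa\approx0.678$, and no more, while the constant score is optimal for SVHM, for all its convex-loss variants and for the Cox partial likelihood. The kernel algorithm itself comes arbitrarily close to the worst case. The main tool is a rearrangement inequality for weighted inversions on a circle.

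**Keywords:** survival analysis, support vector machine, calibration, lower bound, crossing hazards, rearrangement inequality

## 1. Introduction

Prognostic studies usually summarize a patient by one number, which is computed at baseline and used throughout follow-up. Wang, Chen and Zeng (2016) learn such a number by classifying, at every event time, the subjects still at risk. Their decision function is $f(t,x)=\alpha(t)+g(x)$, where $g$ is the risk score. Their Theorem 3.1 shows that the hinge loss is calibrated for this problem, and that the optimal rule compares a subject's hazard with the average hazard of the risk set. However, the optimum in that theorem is taken over all functions $f(t,x)$. It leaves open how well the hinge loss performs against the best rule of the form actually fitted.

Qualitative obstructions are known for related problems. Convex surrogates can fail over restricted classes of classifiers (Ben-David et al., 2012), and convex pairwise losses are inconsistent for general ranking problems (Duchi et al., 2013). The pairwise hinge loss is inconsistent even for bipartite ranking (Gao and Zhou, 2015; Uematsu and Lee, 2017). Nowak-Vila et al. (2023) give conditions under which survival losses are consistent for concordance, and they exhibit cyclic preferences among survival distributions. These results do not say how large the failure can be when comparisons are generated by risk sets.

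The closest quantitative results concern unweighted inversions of a permutation. They correspond to the special case in which $C$ and $T$ have the same law. There, the inequality $3\tau-2\rho\le1$ of Daniels (1950), between Kendall's and Spearman's coefficients, bounds our constant below by $1/3$. Adin, Bagno and Roichman (2026) construct permutations of $n$ elements all of whose cyclic shifts have at least $(1/2-\pi/16)n^2-O(n)$ inversions. This corresponds to the upper bound $\pi/8$. Under other censoring laws, and notably without censoring, SVHM weights the pairs unequally and there is no symmetry between early and late events.

In this work, we solve the weighted problem for two families of covariate-independent censoring laws and give bounds for the rest. Section 2 constructs an informative covariate for which no convex loss prefers any additive rule to the zero rule. Section 3 shows that this covariate is extremal in both families, derives the sharp calibration inequality, and treats the estimator itself. Section 4 evaluates the constants. The main proofs are in the appendices.

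## 2. Time-Constant Scores in SVHM

We first express the SVHM risks through pairs of subjects. We then identify the laws on which the machine detects nothing, and construct one.

### 2.1 Review of the Risk Functions

Throughout, $T$ has a continuous distribution, $C$ is independent of $(T,X)$, and $m=P(T\le C)>0$. We measure time by the marginal cumulative hazard of $T$. This change of scale preserves all the risks below and makes $T$ standard exponential. Put
$$G(t)=P(C\ge t),\qquad A(t)=\int_0^tG(s)\,ds,\qquad B(t)=e^{-t}.$$
Let $(T',X')$ be an independent copy of $(T,X)$. For a function $H$ of the two subjects, define
$$W[H]=E\big[G(T)e^{T}\,1\{T<T'\}\,H\big].$$
Thus $W$ pairs an observed event with a random member of its risk set, and has total mass $m$. We identify events with their indicators. The 0-1 and hinge risks of Wang et al. (2016) become
$$\begin{aligned}\mathcal R_0(f)&=W[f(T,X)\le0]+W[f(T,X')\ge0],\\ \mathcal R(f)&=W\big[(1-f(T,X))_++(1+f(T,X'))_+\big].\end{aligned}$$
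A nonzero constant rule has $\mathcal R_0=m$. Scores $g$ are bounded and measurable, and $\mathcal A$ denotes the class of rules $\alpha(t)+g(x)$ with $\alpha$ measurable.

The algorithm fits a separate offset at each event. The limit of the resulting profiled empirical risk, and its 0-1 counterpart, are
$$\mathcal{PR}(g)=W\big[(2-g(X)+g(X'))_+\big],\qquad \mathcal{PR}_0(g)=W[g(X')\ge g(X)].$$
For every offset $\alpha$, we have $\mathcal{PR}_0(g)\le\mathcal R_0(\alpha+g)$. Finally,
$$\mathrm{AUC}(g)=m^{-1}\big\{W[g(X)>g(X')]+\tfrac12W[g(X)=g(X')]\big\}$$
is the incident/dynamic AUC of Heagerty and Zheng (2005), here averaged over the observed event times.

### 2.2 Connection with Convex Losses and the Cox Partial Likelihood

Let $r(t)=G(t)-A(t)$. This is the conditional mean, given $T=t$, of the null martingale residual $1\{T\le C\}-T\wedge C$. Fubini's theorem gives
$$W[g(X)-g(X')]=E[g(X)r(T)].\tag{1}$$
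We call $X$ *balanced* if $E[r(T)\mid X]=0$.

Let $\phi$ be any convex loss, with subgradient $c$ at zero. For every value of the offset,
$$\phi(\alpha+g(X))+\phi(-\alpha-g(X'))\ge2\phi(0)+c\{g(X)-g(X')\}.$$
By (1), if $X$ is balanced, the zero rule minimizes the $\phi$-risk over $\mathcal A$. In the same way, the zero score minimizes $\mathcal{PR}$. It also minimizes the population Cox criterion, since Jensen's inequality gives
$$E\Big[G(T)\log E\big\{e^{g(X')-g(X)}\mid T,X,\,T'>T\big\}\Big]\ge-E[g(X)r(T)].$$
Conversely, the hinge and Cox criteria have derivative $-E[g(X)r(T)]$ at zero in the direction $g$. For these criteria, the constant score is therefore optimal exactly when $X$ is balanced.

### 2.3 A Balanced Covariate with High Discrimination

Put $\Phi=AB$, so that $\Phi'(t)=r(t)e^{-t}$. There is a unique $t_0$ such that $r$ is positive before $t_0$ and negative after it. Hence $\Phi$ rises from $0$ to $\omega=\Phi(t_0)$ and then falls to $0$. Define
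$$v(t)=\begin{cases}\Phi(t),&t\le t_0,\\ \omega-\Phi(t),&t>t_0.\end{cases}\tag{2}$$
Each branch of $v$ carries the measure $|r(t)|e^{-t}dt$ to Lebesgue measure on $[0,\omega]$. Therefore $X=v(T)$ is balanced.

The score $-X$ correctly orders any two subjects on the same side of $t_0$. Its AUC is thus $1-\kappa$, where
$$\kappa=\frac1m\iint_{\substack{s<t_0<t\\ \Phi(s)+\Phi(t)>\omega}}G(s)e^{-t}\,ds\,dt.\tag{3}$$
Moreover, the rules $v(t)-x+\epsilon$ belong to $\mathcal A$, and their 0-1 risk tends to $\kappa m$ as $\epsilon\downarrow0$.

## 3. Theoretical Properties

We now show that (2) is the worst case under either of the following conditions.

**(C1) Proportional censoring** (Koziol and Green, 1976). We have $G(t)=e^{-\gamma t}$ with $0\le\gamma\le1$. The censored fraction is $\gamma/(1+\gamma)$, and $\gamma=0$ means no censoring.

**(C2) Short follow-up.** For some finite study duration $\tau$, we have $C\le\tau$ and $P(C=\tau)\ge E(C)$, on the cumulative hazard scale.

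Let $\kappa_*=\kappa$ if (C1) or (C2) holds. Otherwise let $\kappa_*=1/(2\sqrt e)\approx0.303$.

### 3.1 Sharp Bounds for the Population Risks

**Theorem 3.1** *Assume that $C$ is independent of $(T,X)$. For a score $g$, put $S(g)=\sup_cE[r(T);\,g(X)\ge c]$. Then*
$$\mathrm{AUC}(g)\le1-\kappa_*+S(g)/m.$$
*In particular, under (C1) or (C2), the largest AUC attainable from a balanced covariate is exactly $1-\kappa$.*

The proof is in Appendix B. Case (C2) and the general bound follow from counting triples of subjects, in the spirit of Daniels' inequality. Case (C1) is the main difficulty. There we place the subjects on a circle and show that the early and the late events can each be sorted cyclically without increasing the discordance. The rearrangement inequality needed for this is proved in Appendix A.

The theorem yields the following calibration inequalities.

**Theorem 3.2** *Assume that $C$ is independent of $(T,X)$. For every $f\in\mathcal A$ and every score $g$,*
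$$\inf_{|b|\le1}\mathcal R_0(f+b)-\inf_{\mathcal A}\mathcal R_0\le\tfrac12\Big\{\mathcal R(f)-\inf_{\mathcal A}\mathcal R\Big\}+(1-\kappa_*)m,$$
$$\mathcal{PR}_0(g)-\inf\mathcal{PR}_0\le\tfrac12\big\{\mathcal{PR}(g)-\inf\mathcal{PR}\big\}+(1-\kappa_*)m.$$
*For every censoring law, the last term cannot be replaced by a number below $(1-\kappa)m$. This remains true if the hinge is replaced by another convex loss, and half the excess by any function of the excess that vanishes at zero. Under (C1) or (C2), the last term is therefore optimal.*

Over unrestricted rules, the minimal hinge risk is twice the minimal 0-1 risk, and no additive term is needed. Thus the additive term is the price of keeping the score constant in time.

### 3.2 Asymptotic Behavior of the Algorithm

At a balanced law the hinge risk has many minimizers, so one might hope that the algorithm selects a good one. A small perturbation removes this possibility.

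**Theorem 3.3** *Fix any covariate-independent censoring law with $m>0$, and any $\epsilon>0$. There is a law of $(T,X)$, with finitely many covariate values in $\mathbb R^2$ and bounded conditional hazards, having the following two properties.*

1. *Some rule in $\mathcal A$ has $\mathcal R_0\le(\kappa+\epsilon)m$.*
2. *Let $\widehat g$ be the Gaussian-kernel SVHM score, with any positive tuning sequences $\lambda_n,\sigma_n\to0$. With probability tending to one,*
$$\inf_\alpha\mathcal R_0(\alpha+\widehat g)\ge\mathcal{PR}_0(\widehat g)\ge(1-\epsilon)m,\qquad |\mathrm{AUC}(\widehat g)-\tfrac12|\le\epsilon.$$

**Remark 1.** Under (C2), this law satisfies the compactness and positivity assumptions in Theorem 3.2 of Wang et al. (2016).

**Remark 2.** Our sharpness claims concern the additive constants. We do not claim that the coefficient of $S(g)$ in Theorem 3.1 is optimal.

## 4. Numeric Examples

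Without censoring, (3) reads
$$\kappa=\iint_{\substack{s<1<t\\ se^{-s}+te^{-t}>1/e}}e^{-t}\,ds\,dt.$$
For $\gamma=1$, the region in (3) is a quarter disc in the coordinates $(e^{-s},e^{-t})$, and $\kappa=\pi/8$. For purely administrative censoring at $\tau\le1$, we get $\kappa=1/\tau-1/(e^\tau-1)$. The first row of Table 1 was obtained by numerical quadrature, and the others from these closed forms.

| Censoring | Censored fraction | $\kappa$ | Largest AUC of a balanced covariate |
|---|---|---|---|
| None | 0% | 0.322 | 0.678 |
| Proportional | 50% | 0.393 | 0.607 |
| Administrative | 40% | 0.425 | 0.575 |
| Administrative | 60% | 0.458 | 0.542 |

Table 1: Sharp constants for four censoring laws.

On uncensored data, SVHM can thus have about three times the 0-1 risk of the best rule in its own class, however large the sample.

## 5. Concluding Remarks

We have found the exact calibration defect of SVHM under (C1) and (C2), and shown that no other convex loss reduces it. A balanced covariate has conditional hazards that cross the average hazard, with effects that cancel over time. A time-constant score can still exploit such a covariate, and Theorem 3.1 says by how much.

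For the remaining covariate-independent censoring laws, we have shown only that the best constant lies between $1/(2\sqrt e)$ and (3). Covariate-dependent censoring is not treated here.

## Appendix A. A Rearrangement Inequality on the Circle

Let $\psi$ be positive, smooth and integrable on $(0,\omega)$, with $\psi(0+)=\infty$. Write $\psi(\omega)$ for its limit at $\omega$. Put
$$b(p)=\int_p^\omega\psi,\qquad a(p)=\frac{\omega-p}{b(p)}.$$
We assume that $\int_0^\omega a\psi<\infty$, and impose two conditions.

**(H1)** For a nonzero positive measure $\nu$ on $\mathbb R$, we have $-\psi'(p)=\int e^{-\theta p}\nu(d\theta)$. In particular, $\psi$ is strictly decreasing and $a$ is increasing.

**(H2)** For $0\le p<q<\omega$, with the convention $1/\psi(0)=0$,
$$\Big(1-\frac{\psi(q)}{\psi(p)}\Big)H(q)\le b(q)\{a(q)-a(p)\},\qquad H(q)=\frac{\int_q^\omega\{\psi-\psi(\omega)\}}{\psi(q)-\psi(\omega)}.$$

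An *arrangement* is a measure $\Gamma(dp,dx)$ on levels $p\in(0,\omega)$ and positions $x\in\mathbb R/\omega\mathbb Z$, both of whose marginals are Lebesgue measure. Cutting the circle at $w$ orders the positions linearly. A pair of levels $p<q$ has weight $a'(p)\psi(q)$, and is *inverted* if $q$ comes first. The *profile* $I(w)$ is the total weight of inverted pairs under $\Gamma\otimes\Gamma$ when the cut is at $w$.

Moving level $p$ from first place to last changes the inverted weight at the rate
$$a'(p)b(p)-\{a(p)-a(0)\}\psi(p)=a(0)\psi(p)-1.$$
Therefore, for $0\le w\le\omega$,
$$I(w)=I(0)+a(0)\int 1\{0\le x<w\}\,\psi(p)\,\Gamma(dp,dx)-w.\tag{A.1}$$
The *sorted* arrangement with shift $\delta$ puts level $p$ at position $p+\delta$. Its profile is $F(w-\delta)$, where $F(p)=\{a(p)-a(0)\}b(p)$ is extended periodically. The function $F$ is continuous.

**Proposition A.1** *Under these assumptions, for every arrangement there is a probability measure $\Pi$ on the circle such that*
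$$I(w)\ge\int F(w-\delta)\,\Pi(d\delta)\qquad\text{for all }w.$$

We first show that a discretized $F$ is, up to scale, the mean hitting time of a random walk. This is a periodic analogue of the fact that the reciprocal of a Stieltjes function is a complete Bernstein function (Schilling et al., 2012). A *generator* on $\mathbb Z_M$ is an operator $Lf(j)=\sum_lc_l\{f(j-l)-f(j)\}$ with all $c_l\ge0$.

**Lemma A.2** *Let $M\ge2$, and let $F_0:\mathbb Z_M\to\mathbb R$ have increments $d_j=F_0(j+1)-F_0(j)$ for $0\le j<M$. Suppose that*
$$d_j-d_{j+1}=\int s^j\mu(ds),\qquad0\le j\le M-2,$$
*for a nonzero positive measure $\mu$ on $(0,\infty)$. Then some generator $L$ satisfies $LF_0=1_{\{0\}}-1/M$. Every $f$ with $Lf\ge-1/M$ is a mixture of translates of $F_0$, plus a constant.*

**Proof** The mean of an integrable random vector lies in the convex hull of its range. We may therefore assume that $\mu$ has finitely many distinct atoms $s_i$, with masses $\mu_i>0$.

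Write $\widehat f(\zeta)=\sum_jf(j)\zeta^j$. For $\zeta^M=1$ and $\zeta\ne1$, summing geometric series gives
$$(\zeta^{-1}-1)\widehat F_0(\zeta)=\sum_i\frac{\mu_i(1+s_i+\dots+s_i^{M-1})}{1-s_i\zeta}=:Q(\zeta).$$
On the real line, the rational function $Q$ has positive derivative and a zero between any two consecutive poles. By degree, these positive numbers $\zeta_l$ are all its zeros. Also, $Q(0)>0$, and $\zeta Q(\zeta)$ has a negative limit at infinity. The partial fraction expansion of $1/(\zeta Q)$ thus gives
$$\frac1{\widehat F_0(\zeta)}=\frac{1-\zeta}{\zeta Q(\zeta)}=c_+(\zeta-1)+c_-(\zeta^{-1}-1)+\sum_le_l\,\frac{\zeta-1}{1-\zeta/\zeta_l},$$
with $c_+,c_-,e_l>0$.

The first two terms are Fourier multipliers of generators. So is $(\zeta-1)/(1-t\zeta)$ for any $t>0$: take the rates $c_l=t^{l-1}/(1+t+\dots+t^{M-1})$ for $1\le l\le M$. The sum of these generators is the required $L$.

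If $Lf\ge-1/M$, then $\Pi=Lf+1/M$ is a probability vector. The functions $f$ and $\Pi*F_0$ have the same nonconstant Fourier coefficients, so they differ by a constant. ∎

**Proof** (Proposition A.1)

*Step 1: a discrete statement.* Let $h=\omega/N$, $a_i=a(ih)$ and $b_i=b(ih)$. Put $u_i=a_i-a_{i-1}$ for $i<N$, and $v_i=b_{i-1}-b_i$ for $i\le N$. Since $a(p)b(p)=\omega-p$,
$$a_{i-1}v_i-u_ib_i=h,\tag{A.2}$$
where the second term is omitted for $i=N$.

Place the items $k,\dots,N$ in $M=N-k+1$ cyclically ordered slots, and give the pair $i<j$ the weight $u_iv_j$. The profile is now a function on the $M$ cuts. By (A.2), moving the cut past item $j$ changes the profile by
$$u_jb_j-(a_{j-1}-a_{k-1})v_j=a_{k-1}v_j-h.\tag{A.3}$$
Let $F_k(j)$ be the profile of the order $(k,\dots,N)$, cut after $j$ items. Then $F_1(j)=F(jh)$. By (H1),
$$v_i-v_{i+1}=\int e^{-\theta(i-1)h}\Big(\int_0^he^{-\theta x}dx\Big)^2\nu(d\theta).$$
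Hence Lemma A.2 applies to each $F_k$ with $k<N$.

Put $\epsilon_i=a_{i-1}v_i^2/b_{i-1}$. We prove the following claim by downward induction on $k$.

> The profile of any cyclic order of $k,\dots,N$ is at least some mixture of translates of $F_k$, minus $\sum_{i\ge k}\epsilon_i$.

When $M\le2$, every cyclic order is sorted and the claim holds.

*Step 2: sorting all items except the lowest.* Fix the slot of item $k$. Let $I'$ be the profile of the other items, and let $c_0$ be their cut at that slot. For a cut $c$, let $\mathcal J$ be the set of items met between $c$ and item $k$. By the definition of the profile, and by (A.3) for the items $k+1,\dots,N$,
$$I(c)=I'(c)+u_k\sum_{j\in\mathcal J}v_j,\qquad I'(c_0)-I'(c)=a_k\sum_{j\in\mathcal J}v_j-h|\mathcal J|.$$
Eliminating the sum gives
$$I(c)=\frac{a_{k-1}}{a_k}I'(c)+\frac{u_k}{a_k}I'(c_0)+\frac{u_kh}{a_k}|\mathcal J|.$$
The two coefficients of $I'$ are nonnegative and add up to one. The last term does not depend on the order of the other items. By induction, $I$ is thus at least a mixture of profiles in which $k+1,\dots,N$ are cyclically sorted, minus $\sum_{i>k}\epsilon_i$.

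It remains to prove the claim, with error $\epsilon_k$ alone, for the orders
$$(k+1,\dots,l,\;k,\;l+1,\dots,N),\qquad k<l<N.$$

*Step 3: one misplaced item.* Put $\beta=(v_k-v_l)/(v_{l-1}-v_N)$. Define $R_1(0)=R_2(0)=0$ and, for $1\le j<M$,
$$R_1(j)=v_k-v_{k+j},\qquad R_2(j)=\beta(v_{k+j-1}-v_N).$$
The profile of the displayed order has $I(0)=u_k(b_k-b_l)$. By (A.3),
$$I(j)=I(0)+F_k(j)-a_{k-1}R_1(j)\,1\{j\le l-k\}.$$
Both $R_i$ are nonnegative, and $R_1(j)\le R_2(j)$ for $j\le l-k$. Therefore $I\ge I(0)+f$, where
$$f=\max(f_1,f_2),\qquad f_i=F_k-a_{k-1}R_i.$$

By (A.3), up to additive constants,
$$f_1(j)=F_k(j+1),\qquad f_2(j)=(1-\beta)F_k(j)+\beta F_k(j-1).$$
Let $L$ be the generator that Lemma A.2 gives for $F_k$. Then $Lf_1\ge-1/M$ everywhere, and $Lf_2\ge-1/M$ except possibly at $0$. At any point where $f=f_i$, we have $Lf\ge Lf_i$. Since $f(0)=f_1(0)$, it follows that $Lf\ge-1/M$ everywhere.

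By the lemma, $f$ is a mixture of translates of $F_k$ plus a constant, which we find by comparing means. Since $a_{k-1}/M=h/b_{k-1}$, the profile $I$ is at least that mixture minus
$$\epsilon=\frac h{b_{k-1}}\sum_j\min\{R_1(j),R_2(j)\}-u_k(b_k-b_l).$$

*Step 4: bounding the error.* The sum above is at most
$$\sum_{i=k+1}^l(v_k-v_i)+\beta\sum_{i=l}^N(v_i-v_N).$$
Using $h(l-k)=a_kb_k-a_lb_l$ and $u_kb_{k-1}=a_kv_k-h$, we obtain
$$\frac{b_{k-1}}{v_k}\,\epsilon\le\Big(1-\frac{v_l}{v_k}\Big)\,h\sum_{i=l}^N\frac{v_i-v_N}{v_{l-1}-v_N}-b_l(a_l-a_k).$$
The summand with $i=l$ is at most one. For $i>l$, monotonicity of $\psi$ gives
$$\frac{v_i-v_N}{v_{l-1}-v_N}\le\frac{v_i-h\psi(\omega)}{v_{l-1}-h\psi(\omega)}\le\frac{v_i-h\psi(\omega)}{h\{\psi(lh)-\psi(\omega)\}}.$$
So $h$ times the sum is at most $h+H(lh)$. Also, $v_l/v_k\ge\psi(lh)/\psi((k-1)h)$. Condition (H2) and identity (A.2) now yield
$$\frac{b_{k-1}}{v_k}\,\epsilon\le h+b_l(a_l-a_{k-1})-b_l(a_l-a_k)\le h+b_ku_k=a_{k-1}v_k.$$
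Thus $\epsilon\le\epsilon_k$, and the induction is complete.

*Step 5: passage to the limit.* For $0<\eta<\omega$ and large $N$,
$$\sum_i\epsilon_i\le\frac{v_1}{b(\omega-\eta)}\int_0^\omega a\psi+\int_{\omega-\eta-h}^\omega a\psi.$$
Since $v_1\to0$ and $\eta$ is arbitrary, $\sum_i\epsilon_i\to0$ as $N\to\infty$.

Every measure on a square with uniform marginals is a weak limit of measures spread uniformly over the cells of $N\times N$ permutation matrices, with $N\to\infty$ (Hoppen et al., 2013). Choose such measures $\Gamma_N\to\Gamma$. At grid points, the profile $I_N$ of $\Gamma_N$ is at least the discrete profile, which omits only the pairs within a cell.

If $w_N\to w$, then $I_N(w_N)\to I(w)$. Indeed, the level marginal is fixed, so the integrable pair weight can be approximated in $L^1$ by continuous functions, uniformly in $N$. The inversion indicator is continuous outside a $\Gamma\otimes\Gamma$-null set.

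Finally, pass to a subsequence along which the mixing measures converge weakly. Continuity of $F$ gives the proposition. ∎

## Appendix B. Proof of Theorems

**Proof** (Theorem 3.1)

For a variable $V$ with continuous distribution, jointly distributed with $T$, write $D(V)=W[V'<V]$. Suppose that an initial segment $\{V\le c\}$ is moved to the end of the order. By (1), the value of $D$ changes by
$$E[r(T);\,V\le c].\tag{B.1}$$

*Step 1: normalization.* Break the ties of $-g(X)$ at random, and transform the result to a uniform variable $U$. Then $D(U)=m\{1-\mathrm{AUC}(g)\}$, and $E[r(T);U\le c]\le S(g)$ for all $c$.

Move to the end an initial segment that maximizes (B.1). This increases $D$ by at most $S(g)$. The new variable, still denoted by $U$, satisfies $Q_+\le Q_-$, where
$$Q_+(c)=E[|r(T)|;\,T<t_0,\,U\le c],\qquad Q_-(c)=E[|r(T)|;\,T>t_0,\,U\le c].$$
Set $V=Q_+(U)$ if $T<t_0$, and $V=Q_-(U)$ otherwise. When $T<T'$, the inequality $V'<V$ implies $U'<U$. Hence $D(V)\le D(U)$.

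The variable $V$ is *normalized*, meaning that both measures
$$E[|r(T)|;\,T<t_0,\,V\in\cdot\,],\qquad E[|r(T)|;\,T>t_0,\,V\in\cdot\,]$$
equal Lebesgue measure on $[0,\omega]$. A normalized variable has a continuous distribution. By (B.1), its value of $D$ does not depend on where the circle $\mathbb R/\omega\mathbb Z$ is cut. It suffices to prove that $D\ge\kappa_*m$ for normalized variables.

*Step 2: condition (C2) and the general bound.* Consider three independent subjects with times $t_1<t_2<t_3$. If their cyclic order is $(1,2,3)$, then cutting at subject 2 inverts the pair $(1,3)$. Otherwise, cutting at subject 1 inverts $(2,3)$, and cutting at subject 3 inverts $(1,2)$.

Place the cut at an independent subject, and integrate over that subject's time against $dA$. Under (C2), this gives
$$A(\tau)D\ge\iiint_{t_1<t_2<t_3}dA(t_1)\,dA(t_2)\,|dB(t_3)|=\int_0^\tau\Phi\,dA.$$
Here $t_0=\tau$, and $\Phi=A(\tau)B$ after $\tau$. Thus (3) gives $\kappa m=\int_0^\tau\Phi\,dA/A(\tau)$, and so $D\ge\kappa m$.

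For general $G$, integrate instead against $|dB|$ restricted to $(u,\infty)$. Then
$$D\ge e^u\int_u^\infty\Phi(t)e^{-t}dt=\tfrac12\int_0^\infty G(s)e^{-s}e^{-|s-u|}ds.$$
The probability density $G(s)e^{-s}/m$ has hazard at least one, because $G$ is nonincreasing. It is therefore the density of $\chi(T)$ for a 1-Lipschitz function $\chi$. Taking $u=\chi(1/2)$ gives
$$D\ge\tfrac m2\,E\,e^{-|T-1/2|}=\frac m{2\sqrt e}.$$

For the rest of the proof, assume (C1). Formulas at $\gamma=0$ are understood as limits.

*Step 3: two arrangements satisfying (H2).* Give a subject with time $t$ the level $p=\omega-\Phi(t)$.

For the late subjects, $t>t_0$, take $(a,b)=(A,B)$ and the position $V$. For the early subjects, $t<t_0$, take $(a,b)=(B,A)$ and the position $\omega-V$. In each class, $ab=\omega-p$, and the weight $dA(s)\,|dB(t)|$ of a pair $s<t$ is the pair weight of Appendix A. Also, $\int a\psi\le m$, where $\psi=-db/dp$. Since $dp=|r(t)|e^{-t}dt$, specifying a normalized variable amounts to specifying one arrangement for each class.

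Write $\xi=1/\psi$. Direct differentiation gives
$$\xi=(1+\gamma)a-1\quad\text{(late)},\qquad\xi=a\Big(1-\frac{a^{-\gamma}-1}\gamma\Big)\quad\text{(early)}.$$
Since $\gamma\le1$, each expression is a convex function of $a$. Each vanishes at $a(0)$ and increases thereafter.

For the late class with $\gamma=0$, we have $\psi(\omega)=0$ and $H=b\xi$, so (H2) holds with equality. In every other case, $\xi(\omega)=a(\omega)<\infty$ and $H=b\xi\{a(\omega)-a\}/\{\xi(\omega)-\xi\}$. Then (H2) reads
$$\frac{\xi(q)-\xi(p)}{a(q)-a(p)}\le\frac{\xi(\omega)-\xi(q)}{a(\omega)-a(q)},$$
which follows from convexity.

*Step 4: verification of (H1).* As a function of $x=A(t)$, we have $\Phi=x(1-\gamma x)^{1/\gamma}$. Let $x_-(y)$ and $x_+(y)$ be its increasing and decreasing inverse branches on $0<y<\omega$. With $y=\omega-p$,
$$\psi=\frac1{(1+\gamma)x_+(y)-1}\quad\text{(late)},\qquad\psi=x_-'(y)\quad\text{(early)}.$$
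For $\gamma=0$, these inverses are given by branches of the Lambert function; see Kalugin et al. (2012) for related representations.

On the upper half-plane $\mathbb H$, consider $\ell(x)=\log x+\gamma^{-1}\log(1-\gamma x)$. It has no critical points there. As $x$ approaches a boundary point or infinity, either $|\ell|\to\infty$, or $\operatorname{Im}\ell$ tends to $\pi$, $0$ or $-\pi/\gamma$. Since $\gamma\le1$, the map $\ell$ is proper over each of the strips $0<\pm\operatorname{Im}\zeta<\pi$, and is therefore a covering over each. The strips are simply connected, so local inverses extend to them.

Consequently, $x_-$ extends to a holomorphic map from $\mathbb H$ to $\mathbb H$. Likewise, $x_+$ extends to a map from the lower half-plane to $\mathbb H$. By reflection, the late $\psi$, as a function of $y$, maps $\mathbb H$ to $\mathbb H$.

We now use the Nevanlinna representation (Donoghue, 1974). If a holomorphic self-map of $\mathbb H$ extends real-analytically across an open interval, then its derivative on that interval equals
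$$c+\int(z-y)^{-2}\sigma(dz),$$
where $c\ge0$ and $\sigma$ is a positive measure giving no mass to the interval.

This represents $d\psi/dy$ for the late class. For the early class, $x(1-\gamma x)^{1/\gamma}$ has positive derivative on all of $(-\infty,1/(1+\gamma))$. Thus $x_-$ is real-analytic on $(-\infty,\omega)$, and
$$\frac{d\psi}{dy}=x_-''(y)=2\int_{[\omega,\infty)}(z-y)^{-3}\sigma(dz).$$
Finally, for $z\notin(0,\omega)$ and $j=2,3$, the function $|z-y|^{-j}$ is proportional to $\int_0^\infty\theta^{j-1}e^{-\theta|z-y|}d\theta$. This is a positive mixture of exponentials in $y$. Hence (H1) holds for both classes.

*Step 5: sorting both classes.* Use subscript 1 for the late class and subscript 2 for the early class. Let $\mu_2$ be the distribution of $V$ among early subjects, weighted by $dA$. Its total mass is $A(t_0)=a_1(0)$.

The weight of the inversions between the two classes is
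$$\int\mu_2(dw)\int1\{0\le x<w\}\,\psi_1(p)\,\Gamma_1(dp,dx).$$
By (A.1),
$$D=I_2(0)+\frac1{a_1(0)}\int\{I_1(w)+w\}\,\mu_2(dw).\tag{B.2}$$
Only $I_1$ depends on the late arrangement. By Proposition A.1, we can replace that arrangement by a sorted one without increasing $D$.

Interchanging $A$ and $B$ and reversing the positions gives the same identity with the classes exchanged. We can therefore sort the early class next, keeping the late class fixed.

*Step 6: aligning the two classes.* Rotate the circle so that the early class has shift zero, and let $\delta\in[0,\omega]$ be the shift of the late class. By (B.2),
$$D(\delta)=\text{constant}+\frac1{a_1(0)}\int_0^\omega F(\omega-q-\delta)\,\psi_2(q)\,dq,$$
where $F$ is the sorted profile of the late class. Since $F'=a_1(0)\psi_1-1$, the function $D$ is absolutely continuous, and $D'(\delta)=1-\Lambda(\omega-\delta)$ almost everywhere, where
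$$\Lambda(z)=\int_0^z\psi_1(z-q)\psi_2(q)\,dq+\int_z^\omega\psi_1(\omega+z-q)\psi_2(q)\,dq.$$

We claim that $\Lambda$ is nonincreasing. The second integral is nonincreasing, because $\psi_1$ decreases and the range shrinks. For the first, note that in both classes
$$\frac{d(\xi^2)}{dp}=2\,\frac{d\xi}{da}\,\Big|\frac{da}{db}\Big|.$$
The factor $|da/db|$ equals $e^{(1-\gamma)t}$ in the late class and $e^{-(1-\gamma)t}$ in the early class. In each case it is nondecreasing in $p$, and so is $d\xi/da$. Thus $\xi^2$ is convex in $p$ and vanishes at zero. It follows that $\sqrt p\,\psi(p)$ is nonincreasing. The first integral equals $\int_0^1z\,\psi_1(z(1-\theta))\,\psi_2(z\theta)\,d\theta$, so it is nonincreasing too.

Therefore $D$ is concave on $[0,\omega]$. Since $D(0)=D(\omega)$, it is minimal at $\delta=0$. That arrangement is exactly (2), for which $D=\kappa m$. This proves the inequality. For a balanced covariate we have $S(g)=0$, and Section 2.3 shows that the bound is attained. ∎

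**Proof** (Theorem 3.2)

Given a score $g_0$, let $f_c$ equal $1$ on $\{g_0\ge c\}$ and $-1$ elsewhere. By (1),
$$\mathcal R(f_c)=\mathcal{PR}(f_c)=2m-2E[r(T);\,g_0(X)\ge c].$$
Thus both $\frac12\inf_{\mathcal A}\mathcal R$ and $\frac12\inf\mathcal{PR}$ are at most $m-S(g_0)$. By Theorem 3.1, for every $\alpha$,
$$m-S(g_0)\le(1-\kappa_*)m+\mathcal{PR}_0(g_0)\le(1-\kappa_*)m+\mathcal R_0(\alpha+g_0).$$
Take infima over $g_0$ and $\alpha$. The two inequalities then follow from
$$\tfrac12\int_{-1}^1\mathcal R_0(f+b)\,db\le\tfrac12\mathcal R(f),\qquad\mathcal{PR}_0(g)\le\tfrac12\mathcal{PR}(g).$$

For sharpness, take the covariate (2), with $f=0$ and $g=0$. By Section 2.2, every convex excess risk is zero. On the other hand, $\mathcal R_0(b)\ge m$ for every constant $b$, and $\mathcal{PR}_0(0)=m$. By Section 2.3, both minimal 0-1 risks are at most $\kappa m$. ∎

**Proof** (Theorem 3.3)

First, we construct the law. Take an integer $K$ and numbers $0<\delta,\delta'<1/4$. Let $J=\lceil Kv(T)/\omega\rceil$ with probability $1-\delta$. Otherwise, draw $J$ independently and uniformly from $\{1,\dots,K\}$. Then $J$ is balanced. Let $Z\in\{-1,1\}$ satisfy
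$$P(Z=1\mid T,J)=\delta\{1+\delta'\operatorname{sign}r(T)\},$$
and put $X=(J,Z)$.

Given $T$, each value of $X$ has probability at least $c=\delta^2/(2K)$. The conditional densities of $T$ thus lie between $ce^{-t}$ and $e^{-t}/c$, so the conditional hazards are bounded.

The rule $\lceil Kv(t)/\omega\rceil-j+1/2$ has 0-1 risk at most
$$2\delta m+W[v(T')\le v(T)+\omega/K].$$
This proves the first assertion for large $K$ and small $\delta$. The score $z$, the second coordinate of $x$, has $\mathcal{PR}_0(z)\ge(1-2\delta)m$ and $|\mathrm{AUC}(z)-1/2|\le\delta$. It remains to show that $\widehat g-z$ is constant on the support of $X$, with probability tending to one.

Second, we examine the empirical risk. Write $Y_i=T_i\wedge C_i$ and $\Delta_i=1\{T_i\le C_i\}$. At the event of subject $i$, the offset $1-g(X_i)$ is optimal (Wang et al., 2016, Section 2.4). Hence $\widehat g$ minimizes $\mathcal{PR}_n(g)+\lambda_n\|g\|_{\mathcal H_n}^2$, where
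$$\mathcal{PR}_n(g)=\sum_{x,x'}W_n(x,x')\,(2-g(x)+g(x'))_+,$$
$$W_n(x,x')=\frac1n\sum_i\Delta_i1\{X_i=x\}\frac{\#\{k\ne i:Y_k\ge Y_i,\ X_k=x'\}}{\#\{k:Y_k\ge Y_i\}}.$$
We have $W_n(x,x')\to W[X=x,X'=x']\ge mc^2$ in probability. To see this, apply the Glivenko–Cantelli theorem on a time interval where $G(t)e^{-t}$ is bounded away from zero. Later events contribute at most their empirical fraction, which can be made arbitrarily small.

Put $\rho_n(x)=\sum_{x'}\{W_n(x,x')-W_n(x',x)\}$. By (1),
$$\rho_n(j,z)\to z\,\delta\delta'\,E[|r(T)|;\,J=j]\ne0.$$
Choose $\delta'$ sufficiently small. Then there is a constant $c'>0$ such that, with probability tending to one,
$$z\rho_n(j,z)\ge c'\ \text{ for all }(j,z),\qquad\sum_x|\rho_n(x)|\le\min W_n.$$
We work on this event. Center $g$ so that its largest and smallest values on the support are $\pm R$. Since $(2-d)_+=2-d+(d-2)_+$,
$$\mathcal{PR}_n(g)-\mathcal{PR}_n(z)\ge\sum_x|\rho_n(x)|\{1-zg(x)+2(R-1)_+\}\ge c'\max_x|g(x)-z|.$$

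Third, we account for the penalty. Let $|g|_n$ be the least $\mathcal H_n$-norm of a function that agrees with $g$ on the support up to a constant. This is a seminorm. The Gram matrices tend to the identity, so $|g|_n\le c''\max_x|g(x)|$ for some constant $c''$ and all large $n$. Optimality of $\widehat g$, centered as above, gives
$$c'\max_x|\widehat g(x)-z|\le\lambda_n\big(|z|_n^2-|\widehat g|_n^2\big)\le2\lambda_n|z|_n\,|\widehat g-z|_n\le2(c'')^2\lambda_n\max_x|\widehat g(x)-z|.$$
Since $\lambda_n\to0$, the maximum is zero for large $n$. ∎

## References

R. M. Adin, E. Bagno, and Y. Roichman. Conjugating full cycles by adjacent transpositions: diameter and sorting time. *arXiv preprint*, 2601.12597, 2026.

S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *International Conference on Machine Learning*, 2012.

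H. E. Daniels. Rank correlation and population models. *Journal of the Royal Statistical Society, Series B*, 12:171–181, 1950.

W. F. Donoghue. *Monotone Matrix Functions and Analytic Continuation*. Springer, 1974.

J. C. Duchi, L. Mackey, and M. I. Jordan. The asymptotics of ranking algorithms. *The Annals of Statistics*, 41:2292–2323, 2013.

W. Gao and Z.-H. Zhou. On the consistency of AUC pairwise optimization. In *International Joint Conference on Artificial Intelligence*, 2015.

P. J. Heagerty and Y. Zheng. Survival model predictive accuracy and ROC curves. *Biometrics*, 61:92–105, 2005.

C. Hoppen, Y. Kohayakawa, C. G. Moreira, B. Ráth, and R. M. Sampaio. Limits of permutation sequences. *Journal of Combinatorial Theory, Series B*, 103:93–113, 2013.

G. A. Kalugin, D. J. Jeffrey, and R. M. Corless. Bernstein, Pick, Poisson and related integral expressions for Lambert W. *Integral Transforms and Special Functions*, 23:817–829, 2012.

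J. A. Koziol and S. B. Green. A Cramér–von Mises statistic for randomly censored data. *Biometrika*, 63:465–474, 1976.

A. Nowak-Vila, K. Elgui, and G. Robin. A statistical learning take on the concordance index for survival analysis. In *International Conference on Artificial Intelligence and Statistics*, 2023.

R. L. Schilling, R. Song, and Z. Vondraček. *Bernstein Functions: Theory and Applications, Second Edition*. De Gruyter, 2012.

K. Uematsu and Y. Lee. On theoretically optimal ranking functions in bipartite ranking. *Journal of the American Statistical Association*, 112:1311–1322, 2017.

Y. Wang, T. Chen, and D. Zeng. Support vector hazards machine: a counting process framework for learning risk scores for censored outcomes. *Journal of Machine Learning Research*, 17:1–37, 2016.
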